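\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\M}{\mathcal{M}}

\title{Short Proofs for Network Encoding Complexity with Two Source--Sink Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an acyclic network with two source--sink pairs whose min-cuts are $m$ and $n$, and route a maximum family of edge-disjoint paths for each pair so that the two families merge as rarely as possible. The worst-case number of mergings is $\M(m,n)$ if the sources differ and $\M^*(m,n)$ if they coincide. We give short, self-contained proofs of the lower and upper bounds of Xu, Shang and Han on $\M(m,n)$ and $\M^*(n,n)$, and of the values $\M(2,n)=3n-1$, $\M^*(4,4)=9$ and $\M(3,3)=13$. The proofs express the absence of reroutings by two potential functions. We also prove $\M(m,n)\le m^2n$, which improves their bound $\M(3,n)\le 14n$ to $9n$.
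\end{abstract}

\section{Introduction and Notations}

Let $G$ be a finite acyclic directed graph with sources $S_1,S_2$ and distinct sinks $R_1,R_2$. Suppose that the min-cut from $S_1$ to $R_1$ is $m\ge1$ and the min-cut from $S_2$ to $R_2$ is $n\ge1$. A \emph{red system} is a set of $m$ edge-disjoint paths from $S_1$ to $R_1$, and a \emph{blue system} is a set of $n$ edge-disjoint paths from $S_2$ to $R_2$. Both exist by Menger's theorem. A \emph{merging} is a common edge of a red and a blue path which the two paths reach through different edges.

Write $M(G)$ for the least number of mergings over all choices of the two systems. The supremum of $M(G)$ is denoted by $\M(m,n)$ for graphs with $S_1\ne S_2$, and by $\M^*(m,n)$ for graphs with $S_1=S_2$. A network code that multicasts along the two systems has to combine packets only at mergings, so these numbers are used to measure encoding complexity.

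Langberg, Sprintson and Bruck~\cite{LSB} proved, in different language, that $\M^*(n,n)\le n^3$. Han~\cite{Han} proved that $\M(m,n)\le mn(m+n)/2$, that $\M(2,n)=3n-1$, and that $\M(m,n)=O(n)$ for fixed $m$. Xu, Shang and Han~\cite{XSH} sharpened the general bounds and found further exact values. Their paper does not single out one theorem. We take its main result to be the following collection of its bounds and values for two pairs (Theorems 3.1, 3.5, 3.6, 4.2, 4.3, 4.6, 4.8 and 4.10 there).

\begin{thm}\label{main}
For all $m,n\ge1$,
\begin{gather*}
2mn-m-n+1\le\M(m,n)\le(m+n-1)+(mn-2)\left\lfloor\frac{m+n-2}{2}\right\rfloor,\\
(n-1)^2\le\M^*(n,n)\le\left\lceil\frac n2\right\rceil(n^2-4n+5).
\end{gather*}
Moreover, $\M(2,n)=3n-1$, $\M^*(4,4)=9$, $\M(3,3)=13$ and $\M(3,n)\le14n$.
\end{thm}

We prove all of Theorem~\ref{main}, using only topological sorting and flow decomposition. We do not treat the other material in~\cite{XSH}, such as three or more pairs, the values found by computer, or the inequalities of its last section. The simplifications are as follows; comparisons and numbering refer to the arXiv versions of \cite{Han} and \cite{XSH}.
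\begin{itemize}
\item The lower bounds in~\cite{XSH} use two families of graphs, inductive proofs that their path systems are unique, and a recursive concatenation. Here one explicit graph is checked with a two-row table, and its second half serves for $\M^*$.
\item The bound on $\M(3,n)$ is proved there by a decomposition into normal and singular blocks, which relies on the values of $\M(2,n)$ and $\M(3,3)$. Here one double count gives $\M(m,n)\le m^2n$ for all $m$ and $n$.
\item A charging argument replaces the block structure used for $\M(2,n)$. Two short lemmas replace the case enumerations for $\M^*(4,4)$ and $\M(3,3)$.
\end{itemize}

Several ingredients are borrowed. Rerouting a minimal configuration and counting along a third family of paths go back to~\cite{LSB,Han}; Chekuri and Chuzhoy~\cite{CC} use a related argument, with red and blue paths, in undirected graphs. Lemma~\ref{triple} is from~\cite{Han,XSH}, and only its proof differs here. The term AA-sequence and the counts that give the two cubic upper bounds are from~\cite{XSH}. Our construction is modelled on the graphs $\mathcal E(n,n)$ and $\mathcal F(n,n)$ of~\cite{XSH}, whose mergings also lie along one path in runs of alternating colour. Certifying a flow by a potential is a standard device.

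\section{Skeletons and Related Sequences}

\subsection{Skeletons}

An \emph{$(m,n)$-skeleton} is an acyclic directed graph $K$ of the following form. It has four distinct terminals $S_1,S_2,R_1,R_2$. Its other vertices, called \emph{points}, are paired into \emph{segments}, a segment $v$ being an edge from $v^-$ to $v^+$. The graph is a union of at most $m$ red paths from $S_1$ to $R_1$ and at most $n$ blue paths from $S_2$ to $R_2$, each running through one or more segments. Every segment lies on exactly one path of each colour. Every other edge lies on just one path and takes its colour. An edge from $u^+$ to $v^-$ is a \emph{link}, written $u\to v$.

The skeleton is \emph{rooted} if the first segment of every path is also first on its path of the other colour. These segments are then called \emph{roots}.

Let $K_\rho$ be the graph formed by the segments and links, with the blue links reversed. Let $K_\beta$ be the same graph with the red links reversed instead. We call $K$ \emph{rigid} if $K_\rho$ and $K_\beta$ are both acyclic. Topological sorting then gives functions $\rho,\beta$ on the points with the following strict monotonicity properties:
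\begin{quote}
$\rho$ increases along red paths and decreases along blue links;\\
$\beta$ increases along blue paths and decreases along red links.
\end{quote}
In particular, a link never joins two segments on the same path of the other colour. Rigidity is preserved by exchanging the colours and by reversing all edges.

\begin{lem}\label{reduce}
\textup{(a)} For every $G$ there is a rigid $(m,n)$-skeleton with at least $M(G)$ segments. If $S_1=S_2$, there is a rooted one with at least $M(G)$ non-root segments.

\textup{(b)} A rigid skeleton with exactly $m$ red and $n$ blue paths has at most $\M(m,n)$ segments. If it is rooted, it has at most $\M^*(n,n)$ non-root segments.
\end{lem}

\begin{proof}
(a) A \emph{stretch} is a maximal common subpath, with at least one edge, of a red and a blue path. Call it \emph{proper} unless $S_1=S_2$ and it starts at this vertex. Every merging is the first edge of a proper stretch. Choose the systems with the fewest proper stretches, and set aside the paths containing no stretch. Form $K$ with a segment for each stretch, and a coloured edge for each portion of a path before, between or after its stretches, even if that portion is empty. The edges of $K$ stand for edge-disjoint subpaths of $G$, and $K$ is acyclic because $G$ is.

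Suppose that $K_\rho$ has a directed cycle $C$. Every second edge of $C$ is a red link. Remove the red links and segments of $C$ from the red system, and add the blue links of $C$. Flow is conserved, so this gives a new red system. In $K$, a maximal common subpath of the new system and the blue one cannot begin at a point $v^+$, which has only one entering edge. It therefore begins at a point $v^-$ whose entering red edge has been kept. At least one point $v^-$ has lost that edge, and its stretch was proper. Passing back to $G$ can only fuse common subpaths, and those starting at a common source still start there. So there are fewer proper stretches, a contradiction. By symmetry $K_\beta$ is acyclic too.

Now let $S_1=S_2$, and suppose that the first stretch $v$ on some path is proper. The other path through $v$ could then follow this path from the source to $v$, which would reduce the number of proper stretches. Hence $K$ is rooted, and its roots are the stretches that are not proper.

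(b) Regard the skeleton as a network. For the second assertion, first contract all edges leaving $S_1$ and $S_2$, so that the roots start at a single source. The min-cuts are $m$ and $n$. Every red system uses all edges at $S_1$ and $R_1$, and no other edge at a terminal. Subtracting a different red system from the given one would thus leave a nonzero, nonnegative circulation in the acyclic graph $K_\rho$. So the red system is unique, and likewise the blue one. Every segment that does not start at a source is a merging.
\end{proof}

From now on we work with nonempty rigid skeletons. We fix a topological order $<$ of the segments and think of it as time.

\begin{lem}\label{idle}
In a rooted rigid skeleton, some red path and some blue path contain no segment other than their roots.
\end{lem}

\begin{proof}
Choose the root $v$ with $\beta(v^+)$ least. Every non-root segment $w$ follows a root on its blue path, so $\beta(w^-)>\beta(v^+)$. Hence no red link leaves $v$. For blue, use $\rho$.
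\end{proof}

\subsection{AA-sequences}

Delete the segment edges and reverse all blue edges. Each point now has one entering and one leaving edge. Along each link, in its new direction, $\rho$ increases and $\beta$ decreases. There are therefore no cycles, and the graph splits into paths that begin at $S_1$ or $R_2$ and end at $S_2$ or $R_1$. These are the \emph{AA-sequences}, or simply \emph{sequences}. There are at most $m+n$ of them, and at most $n$ end at $S_2$.

The \emph{length} of a sequence is its number of points. The point $v^-$ of the first segment forms a sequence by itself, and so does the point $v^+$ of the last segment. We call these two points, and their sequences, \emph{extreme}.

\begin{lem}\label{triple}
A red path, a blue path and a sequence have at most one common point.
\end{lem}

\begin{proof}
Of two common points, one comes first on both paths, by acyclicity. It has both the smaller $\rho$ and the smaller $\beta$, which is impossible within a sequence.
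\end{proof}

A sequence \emph{escapes at} a segment $w$ if it contains a red edge leading from a segment $\le w$ to a segment $>w$ or to $R_1$. The sequence through $w^+$ always does.

\begin{lem}\label{escape}
At most $m$ sequences escape at $w$. Any other sequence, once it visits a segment $\le w$, stays among these segments until it ends at $S_2$.
\end{lem}

\begin{proof}
Each red path has at most one edge of the stated kind, and sequences traverse blue edges backwards in time.
\end{proof}

\section{Exact Values}

The lower bounds needed here are cases of Theorems~\ref{lowM} and~\ref{lowMstar}, so we prove only the upper bounds. Section~\ref{bounds} does not depend on this section.

\begin{thm}
$\M(2,n)=3n-1$.
\end{thm}

\begin{proof}
In a rigid $(2,n)$-skeleton, each blue link goes from one red path to the other. We first show:
\begin{quote}
$(*)$ If $u\to v$ is a blue link, then no blue link ends at a segment $x$ on the red path of $u$ with $u<x<v$.
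\end{quote}
Indeed, if $y\to x$ were such a link, then $y$ would precede $v$ on the other red path, and $\rho(u^+)<\rho(x^-)<\rho(y^+)<\rho(v^-)<\rho(u^+)$. Taking for $x$ the red successor of $u$, we see from $(*)$ that the successive blue links of a sequence end at later and later segments.

Call a blue path $\psi$ \emph{long} if its segments are $v_0<\dots<v_k$ with $k\ge2$. For $i<k$, the sequence through $v_i^+$ also contains $v_{i+1}^-$, and by Lemma~\ref{triple} it contains no third point of $\psi$. So the sequences through $v_0^+,\dots,v_k^+$ are distinct. At least $k-1$ of them do not escape at $v_k$; assign these to $\psi$. Each contains a link of $\psi$ and ends at $S_2$. At most $n-1$ non-extreme sequences end at $S_2$. If no sequence is assigned twice, the number of segments is therefore at most
\[
2n+\sum_{\psi\text{ long}}(k-1)\le 3n-1.
\]

Suppose that a sequence is assigned to both $\psi$ and $\psi'$, and meets its link of $\psi$ before its link $y\to x$ of $\psi'$. Then $v_1<x<v_k$, so $v_c<x<v_{c+1}$ for some $c\ge1$. By $(*)$, $x$ is not on the red path of $v_c$. Thus $y$ and $v_c$ lie on one red path, and $x$ and $v_{c+1}$ on the other. Applied to $y\to x$, statement $(*)$ gives $v_c<y$. Applied to $v_c\to v_{c+1}$, it then shows that no blue link ends at $y$. Since $\psi'$ is long, it must have a link $x\to x'$. Now $x'<v_{c+1}$ violates $(*)$ for $v_c\to v_{c+1}$, while $x'>v_{c+1}$ violates $(*)$ for $x\to x'$.
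\end{proof}

For the other two values, call a sequence from $S_1$ to $S_2$ an \emph{$S$-sequence}, and one from $R_2$ to $R_1$ an \emph{$R$-sequence}. These are exactly the sequences of odd length. The two kinds are equally numerous, because $S_1$ and $R_1$ have the same degree.

Consider a rigid $(3,3)$-skeleton. By Lemma~\ref{triple}, a sequence contains at most one link of each path, so its length is at most $7$. Let
\[
Z=(p_1^-,\,v_1^+,\,p_2^-,\,v_2^+,\,p_3^-,\,v_3^+,\,p_4^-)
\]
be an $S$-sequence of length $7$. Its links $v_i\to p_i$ are blue, and its links $v_i\to p_{i+1}$ are red. Number the red paths $\phi_i$ and the blue paths $\psi_i$ so that $v_i$ lies on $\phi_i$ and $\psi_i$. The segment $p_1$ is first on $\phi_2$ or $\phi_3$, and $p_4$ is first on $\psi_1$ or $\psi_2$. Hence
\[
v_1<p_1<\max(v_2,v_3),\qquad v_3<p_4<\max(v_1,v_2),
\]
and so $v_2$ is the latest of the $v_i$. Let $T$ be the set of segments $\le v_2$. It contains $v_1,v_3,p_1,p_4$, but not $p_2$ or $p_3$.

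\begin{lem}\label{steps}
Suppose that the extreme $S$-sequence is the only $S$-sequence lying within $T$. Then any two consecutive segments of $T$ are joined by a link, called a \emph{step}. The sequence through a blue step begins at $S_1$ and stays in $T$ up to that step. The sequence through a red step ends at $S_2$.
\end{lem}

\begin{proof}
Let $u<w$ be consecutive in $T$. Delete all segments after $w$, and lead the paths directly to their sinks. The resulting rigid skeleton has only one $S$-sequence, so its only $R$-sequence is $(w^+)$. As $(u^+)$ is not an $R$-sequence, a link leaves $u$, necessarily for $w$. If this link is blue, its sequence in the smaller skeleton ends at $R_1$, and so must begin at $S_1$. The red case is symmetric.
\end{proof}

In this situation the steps on $Z$ are $v_1\to p_1$ and $v_3\to p_4$, one of each colour. No two of $v_1,v_2,v_3$ share a path, so \emph{steps of both colours occur between any two of them}.

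\begin{lem}\label{seven}
A rigid $(3,3)$-skeleton has at most one $S$-sequence of length $7$, and at most one $R$-sequence of length $7$.
\end{lem}

\begin{proof}
Let $Z,Z'$ be two $S$-sequences of length $7$, with $v_2<v_2'$. Together with the extreme one, they are all the sequences that begin at $S_1$ or end at $S_2$. So Lemma~\ref{steps} applies to $Z$, and the only possible steps outside $Z$ are $v_1'\to p_1'$ and $v_3'\to p_4'$. There are at least four steps, hence exactly four. The first and third lie on $Z$, and the second and fourth on $Z'$. The first two steps join $v_1$ and $v_3$, so they differ in colour. The middle two join $v_1'$ and $v_3'$, so they also differ in colour. Then the two steps on $Z$ have the same colour, a contradiction. For $R$-sequences, reverse all edges.
\end{proof}

\begin{thm}
$\M^*(4,4)=9$.
\end{thm}

\begin{proof}
Suppose that a rooted rigid $(4,4)$-skeleton has at least $10$ non-root segments. By Lemma~\ref{reduce}(b) and Theorem~\ref{upMstar}, it has four roots. Delete the roots of the two paths given by Lemma~\ref{idle}. This leaves a rigid $(3,3)$-skeleton with at least $24$ points. Two of the remaining roots and the last segment give three sequences of length $1$. At most three other sequences cover the remaining points, of which there are at least $21$. So three sequences have length $7$, contrary to Lemma~\ref{seven}.
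\end{proof}

\begin{thm}
$\M(3,3)=13$.
\end{thm}

\begin{proof}
Suppose that a rigid $(3,3)$-skeleton has at least $14$ segments. At most four non-extreme sequences then cover at least $26$ points. By Lemma~\ref{seven}, they are an $S$-sequence $Z$ and an $R$-sequence $Z'$ of length $7$, and two sequences of length $6$: one, $X$, from $S_1$ to $R_1$, and one, $Y$, from $R_2$ to $S_2$. The sequence $X$ has a link on each blue path, and $Y$ has a link on each red path. Call these six links \emph{marked}.

Lemma~\ref{steps} applies to $Z$. It shows that every step outside $Z$ is marked, so there are marked steps of both colours. Conversely, a marked link leaving a segment $u<v_2$ is a step: the step leaving $u$ lies on the same sequence, and so has the same colour.

Reversing all edges, we obtain from $Z'$ a final interval $T'$ of the time order with the corresponding properties. The sets $T$ and $T'$ are disjoint. Otherwise all consecutive segments would be linked, whereas the later of $p_2,p_3$ receives both of its links from $T$.

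The last step of $T$ enters $v_2$ and is marked. By symmetry of the colours we may assume it is blue, so that it lies on $X$ and on $\psi_2$. Take any marked blue link that is not a step of $T$; there is one in $T'$. It leaves a segment $u>v_2$, so $u^+$ follows $v_2^-$ on $X$. Hence
\[
\beta(u^+)<\beta(v_2^-)<\beta(v_2^+)<\beta(v_1^+),
\]
and $u$ must lie on $\psi_3$, at or after $p_3$. This has two consequences. First, the marked links on $\psi_1$ and $\psi_2$ are steps. Second, $\beta(p_3^+)<\beta(v_2^+)<\beta(v_1^+)$. Every segment later than $p_3$ follows $v_1$, $v_2$ or $p_3$ on its blue path, so no red link can leave $p_3$. Thus $v_2\to p_3$ is the last link of $\phi_2$, and the marked link on $\phi_2$ is also a step.

So $T$ has at least three marked steps. The same holds for $T'$, and therefore each has exactly three. The five steps of $T$ are then two on $\psi_1$, one on $\phi_2$, the step $v_3\to p_4$ on $\phi_3$, and the last step on $\psi_2$.

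Consider the fourth step. It is not blue, for then it would lie on $\psi_2$. It is not on $\phi_2$, for then the last step would join $\phi_2$ to itself. It is not $v_3\to p_4$, for then the third step would enter $v_3$ along $\phi_3$ or $\psi_3$. This is a contradiction.
\end{proof}

\section{Bounds}\label{bounds}

\subsection{Bounds on $\M(m,n)$}

For $m,n\ge2$ we construct a skeleton $K(m,n)$. Take the symbols
\[
a_{i,j}\quad(1\le i\le m,\ 1\le j<n),\qquad b_{i,j}\quad(1\le i<m,\ 1\le j\le n),
\]
and list them by increasing $i+j$. Among symbols with the same sum, list first the $b$'s by increasing $i$, and then the $a$'s by increasing $j$. For $m=n=3$ the list is
\[
b_{1,1},a_{1,1},\quad b_{1,2},b_{2,1},a_{2,1},a_{1,2},\quad b_{1,3},b_{2,2},a_{3,1},a_{2,2},\quad b_{2,3},a_{3,2}.
\]
In general, except at the end of the list,
\begin{equation}\label{next}
\begin{aligned}
&b_{i,j}\text{ is followed by }b_{i+1,j-1},\ a_{i,j}\text{ or }a_{i+1,j-1};\\
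&a_{i,j}\text{ is followed by }a_{i-1,j+1}\text{ or }b_{i,j+1}.
\end{aligned}
\end{equation}

The list has $2mn-m-n$ entries. Place $2mn-m-n+1$ segments in a row, and join consecutive ones by links named after the entries, in order. The $a$'s are red and the $b$'s are blue. Whenever the indices are in range, add two further kinds of links, called \emph{chords}:
\begin{itemize}
\item a blue link from the start of $a_{i,j}$ to the end of $a_{i+1,j}$;
\item a red link from the start of $b_{i,j}$ to the end of $b_{i,j+1}$.
\end{itemize}
All links point forwards in the row, and each point meets at most one link of each colour. Where a point lacks a colour, join it to the source or sink of that colour. Red paths then begin at the first segment and at the ends of the $b_{i,1}$. Blue paths begin at the first segment and at the ends of the $a_{1,j}$. We obtain a skeleton with exactly $m$ red and $n$ blue paths.

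\begin{lem}\label{rigid}
$K(m,n)$ is rigid.
\end{lem}

\begin{proof}
The first and last points of the row lie on no cycle of $K_\rho$ or $K_\beta$. Give the other points the following weights.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&\text{start of }a_{i,j}&\text{end of }a_{i,j}&\text{start of }b_{i,j}&\text{end of }b_{i,j}\\ \hline
\rho_0&j+\frac12&j+\frac12&j&j-1\\
\beta_0&i&i-1&i-\frac12&i-\frac12
\end{array}
\]
An inner segment runs from the end of one entry to the start of the next, so by (\ref{next}) neither weight decreases along it.

The weight $\rho_0$ is constant along the chords and the $a$'s, and it increases along the reversed $b$'s. So it is constant on any directed cycle of $K_\rho$. If its value is an integer, the cycle uses only segments and red chords, all of which point forwards. If its value is $j+\frac12$, the cycle uses only $a_{1,j},\dots,a_{m,j}$ and the chords between them, which form a path. Neither is possible.

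In the same way, $\beta_0$ is constant on any directed cycle of $K_\beta$. An integer value allows only segments and blue chords. The value $i-\frac12$ allows only the path formed by $b_{i,1},\dots,b_{i,n}$ and their chords.
\end{proof}

\begin{thm}\label{lowM}
$\M(m,n)\ge2mn-m-n+1$.
\end{thm}

\begin{proof}
For $m,n\ge2$, apply Lemma~\ref{reduce}(b) to $K(m,n)$. If one colour has a single path, let it share one segment with each path of the other colour. The segments and links then form a path, so this skeleton is rigid.
\end{proof}

\begin{thm}
$\M(m,n)\le(m+n-1)+(mn-2)\lfloor(m+n-2)/2\rfloor$.
\end{thm}

\begin{proof}
Suppose that a red and a blue path of a rigid $(m,n)$-skeleton share $\mu$ segments and $\varepsilon$ extreme points. Lemma~\ref{triple} gives $2\mu-\varepsilon\le m+n-2$. The numbers $\varepsilon$ sum to $2$ over all pairs of paths. Put $q=\lfloor(m+n-2)/2\rfloor$. There are then at most $mnq+1$ segments if $m+n$ is even, and at most $mnq+2$ if $m+n$ is odd. In each case this is the stated bound.
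\end{proof}

\subsection{Bounds on $\M^*(n,n)$}

\begin{thm}\label{lowMstar}
$\M^*(n,n)\ge(n-1)^2$.
\end{thm}

\begin{proof}
Assume $n\ge2$. Delete from $K(n,n)$ all segments that come before the link $a_{n,1}$, together with their incident edges. One segment remains after each $a_{i,j}$ with $i+j\ge n+1$, and one after each $b_{i,j}$ with $i+j\ge n+2$. This makes $\binom n2+\binom{n-1}2=(n-1)^2$ segments.

Add roots $w_1,\dots,w_n$, and replace the lost entering links by the following:
\begin{itemize}
\item a blue link from $w_i$ to the end of $a_{i+1,n-i}$, for $1\le i<n$;
\item a red link from $w_i$ to the end of $b_{i,n+2-i}$, for $1<i<n$;
\item a red link from $w_n$ to the end of $a_{n,1}$.
\end{itemize}
Join the roots to the sources, and send the red path of $w_1$ and the blue path of $w_n$ directly to their sinks. The result is a rooted skeleton with $n$ paths of each colour.

By Lemma~\ref{rigid}, a directed cycle of $K_\rho$ or $K_\beta$ must pass through some $w_i^+$ along two links, so that $1<i<n$. In $K_\rho$ such a passage raises $\rho_0$ from $n-i+\frac12$ to $n-i+1$. In $K_\beta$ it raises $\beta_0$ from $i-\frac12$ to $i$. The relevant weight never decreases elsewhere, so there is no cycle, and Lemma~\ref{reduce}(b) applies.
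\end{proof}

\begin{thm}\label{upMstar}
$\M^*(n,n)\le\lceil n/2\rceil(n^2-4n+5)$.
\end{thm}

\begin{proof}
Take a rooted rigid skeleton with $k\le n$ roots and $N\ge1$ non-root segments. Leave out the two paths given by Lemma~\ref{idle}. The non-root segments lie on the $(k-1)^2$ remaining pairs of a red and a blue path, so $k\ge2$. At least $k-2$ of these pairs share a root.

Of the $2k$ sequences, $k$ consist of the point $v^-$ of a root, and one consists of the last point. Suppose that a pair shares $\mu$ non-root segments and $\delta\in\{0,1\}$ roots. Let $\varepsilon$ be $1$ if it shares the last point, and $0$ otherwise. Lemma~\ref{triple} gives $2\mu+\delta-\varepsilon\le k-1$, so $\mu\le\lfloor(k-1-\delta)/2\rfloor+\varepsilon$. Summing over the pairs,
\[
N\le
\begin{cases}
(k-1)^2(k-2)/2+1&\text{if $k$ is even},\\
(k-1)^3/2-(k-2)+1&\text{if $k$ is odd}.
\end{cases}
\]
In both cases the right side equals $\lceil k/2\rceil(k^2-4k+5)$, which increases with $k$ for $k\ge2$.
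\end{proof}

\subsection{Bounds on $\M(3,n)$}

The following theorem holds for every $m$, and it completes the proof of Theorem~\ref{main}. Its bound for a single path is asserted in \cite[Remark 2.6]{XSH} as an immediate consequence of Lemma~\ref{triple}. No argument is given there, and counting directly from that lemma yields $n(m+n)/2$ for a red path.

\begin{thm}
In a rigid $(m,n)$-skeleton, every red path has at most $mn$ segments. Hence $\M(m,n)\le m^2n$, and in particular $\M(3,n)\le9n$.
\end{thm}

\begin{proof}
Fix a red path $\phi$. By Lemma~\ref{triple}, a point $x$ of $\phi$ is determined by its blue path $\psi$ and its sequence $Z$. Let $w$ be the last segment common to $\phi$ and $\psi$.

Suppose first that $Z$ escapes at $w$. For each $\psi$, Lemma~\ref{escape} allows at most $m$ such sequences. This accounts for at most $mn$ points $x$.

Otherwise $Z$ ends at $S_2$. By Lemma~\ref{escape}, its last point $z$ on $\phi$ satisfies $\rho(x)\le\rho(z)<\rho(w^+)$. The path $\psi$ runs from $x$ to $w^+$, and $\rho$ decreases along its links. So $\psi$ has a segment $v$ with
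\[
\rho(v^-)\le\rho(z)<\rho(v^+).
\]
For a given $Z$, each red path has at most one segment with this property, and that segment determines $\psi$. Since at most $n$ sequences end at $S_2$, this accounts for at most $mn$ further points.

Thus $\phi$ has at most $2mn$ points, and so at most $mn$ segments.
\end{proof}

\end{document}
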